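# On the Limits of Decentralized Adaptive-Gain Control of Replicator Dynamics in Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive gain on the payoff matrix can steer a population playing a 2-action coordination game to a desired equilibrium, and then vanish. We determine how far this guarantee extends to networks of communities with positive self-interaction, in which each community updates its own gain from its own state through a common adaptation function. We prove that some control matrix succeeds on every such network, from every admissible initial condition, if and only if the adaptation function is negative at the target and lies on or above an increasing line that vanishes at the mixed equilibrium. Thus the linear law of Zino, Ye, Rizzo, and Calafiore works on all these networks and is extremal, whereas the sign conditions that suffice for one population do not suffice on networks. For their control matrix, we also show that failure can be robust. Under explicit conditions, met even by undirected cycles, an open set of initial conditions generates a pulse that circulates forever and makes all gains unbounded.

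## I. Introduction

The replicator equation is a standard model of how behavior spreads in a large population [1], [2]. In a coordination game it has two stable consensus states, and a policymaker may wish to move the population from one to the other. Since the target is locally stable, the incentives used for this purpose should eventually be withdrawn.

Zino, Ye, Rizzo, and Calafiore [3] achieved this by adding to one payoff a gain $g$ that obeys $\dot g=\phi(x)g$, where $x$ is the fraction playing the undesired action. They proved that $x\to0$ and $g\to0$ for $\phi(x)=k(x-h)$, provided that $k>0$ and $0<h<x^*$, where $x^*$ is the mixed equilibrium. The same authors later allowed nonlinear adaptation functions, subject mainly to sign conditions [4], and the method has been carried over to logit dynamics [5]. The results of [3], [4] concern one population. Networks in which gains are updated from local information are proposed as future work in [3]. Decentralized adaptive gains have been analyzed for epidemic networks [6], but those gains are monotone and the intervention is never withdrawn. We know of no corresponding result for vanishing gains in networked replicator dynamics.

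Withdrawal is the main difficulty on a network: a community near the target lets its gain decay, and its neighbors may then pull it back. We study communities that have positive self-interaction and share the same game and controller, and we obtain three results.

1. The control matrix of [3] succeeds on every network if $\phi(0)<0$ and $\phi(x)\ge k(x-x^*)$ for some $k>0$ (Theorem 1).
2. This condition cannot be weakened, whatever the control matrix. If $\phi(0)<0$ and no such line exists, the controller fails from some initial condition on a directed network that is arbitrarily close to uniform mixing (Theorem 2).
3. For the control matrix of [3], failure can occur on an open set of initial conditions (Theorem 3). For the linear law, this happens on some cycle whenever $x^*/(1-x^*)<h<1$. Hence the bound $h<x^*$ of [3] is asymptotically sharp as $x^*\to0$, even for almost-everywhere convergence.

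The first proof builds on Volterra's idea of integrating linear combinations of logarithmic variables [1]. The last construction resembles re-entry in excitable media [7], and it slows down geometrically, as trajectories near an attracting heteroclinic cycle do [8].

## II. Model and Preliminaries

We write $a^+=\max\{a,0\}$, $\operatorname{logit}x=\ln(x/(1-x))$, and $S(z)=1/(1+e^{-z})$ for the inverse of the logit. For a $2\pi$-periodic function $X$, we denote its mean by $\langle X\rangle$, its norm by $\|X\|=\langle X^2\rangle^{1/2}$, and its Fourier coefficients by $\hat X_\nu=\langle Xe^{-\mathrm i\nu\tau}\rangle$.

### A. Coordination game

Players choose action 1 or action 2, with payoff matrix
$$\boldsymbol A=\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad \alpha:=a-c>0,\qquad\beta:=d-b>0 .$$
Set $\sigma=\alpha+\beta$ and $x^*=\beta/\sigma$. If a fraction $y$ of the opponents play action 1, the advantage of action 1 over action 2 is $\sigma(y-x^*)$. The target is consensus on action 2.

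### B. Evolutionary dynamics on a network

Throughout, a *network* is a row-stochastic matrix $\boldsymbol W\in\mathbb R^{N\times N}$, $N\ge1$, with $W_{ii}>0$ for all $i$. Members of community $i$ play a fraction $W_{ij}$ of their games against community $j$. Let $x_i$ be the fraction of community $i$ that plays action 1, and let $y_i=\sum_jW_{ij}x_j$. Imitation takes place within communities, which gives the networked replicator equation (cf. [9])
$$\dot x_i=x_i(1-x_i)\,\sigma(y_i-x^*).\tag{1}$$

## III. Problem Formalization

A controller is a pair $(\boldsymbol G,\phi)$, with $\boldsymbol G\in\mathbb R^{2\times2}$ and $\phi:[0,1]\to\mathbb R$ continuously differentiable. Members of community $i$ receive the payoffs $\boldsymbol A+\boldsymbol Gg_i$, and $g_i$ is updated from $x_i$ alone:
$$\begin{aligned}\dot x_i&=x_i(1-x_i)\big(\sigma(y_i-x^*)+(G_{11}-G_{21})g_iy_i+(G_{12}-G_{22})g_i(1-y_i)\big),\\ \dot g_i&=\phi(x_i)g_i .\end{aligned}\tag{2}$$
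For $N=1$, this is the system of [3]. An initial condition is *admissible* if $x(0)\in[0,1)^N$ and $g(0)\in(0,\infty)^N$. Solutions exist for all $t\ge0$, since gains grow at most exponentially. Each of the conditions $g_i>0$, $x_i=0$, and $0<x_i<1$ is preserved.

**Problem 1.** Design $(\boldsymbol G,\phi)$ so that, on every network, $x(t)\to0$ and $g(t)\to0$ from every admissible initial condition.

**Problem 2.** Design $(\boldsymbol G,\phi)$ so that, on every network, the same holds from Lebesgue-almost every admissible initial condition.

For coordination games, [3] uses $\boldsymbol G^{(1)}=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$, which rewards action 2 against action 1. With this matrix and the variables $z_i=\operatorname{logit}x_i$ and $u_i=\ln g_i$, Eq. (2) becomes
$$\dot z_i=\sigma(y_i-x^*)-g_iy_i,\qquad\dot u_i=\phi(x_i).\tag{3}$$

For one population, sign conditions suffice (see [3, Theorem 1] and [4, Section 4]). We recall the argument for comparison.

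**Proposition 1.** *Let $N=1$, $\phi(0)<0$, and $\phi>0$ on $[x^*,1]$. Then $(\boldsymbol G^{(1)},\phi)$ yields $x\to0$ and $g\to0$ from every admissible initial condition.*

*Proof.* If $x\ge x^*$ forever, then $g\to\infty$, so eventually $\dot z\le-\beta$, a contradiction. Once $x<x^*$, the bound $\dot z\le\sigma(x-x^*)$ gives $x\to0$. Then $\phi(0)<0$ gives $g\to0$. ∎

On networks, the relevant condition will instead be
$$\phi(0)<0,\quad\text{and there is }k>0\text{ with }\phi(x)\ge k(x-x^*)\text{ for all }x\in[0,1].\tag{4}$$
From now on, $\kappa_0=-\phi(0)$, $\kappa_1=\phi(1)$, and $L=\max|\phi'|$. We will need the following growth bound.

**Lemma 1.** *Let $\phi(0)<0$. There is a constant $C$, depending only on $\alpha,\beta,\phi$, and $W_{ii}$, such that every solution of Eq. (3) satisfies, for $t\ge T$,*
$$|z_i(t)|+|u_i(t)|+g_i(t)\le C\big(1+|z_i(T)|+|u_i(T)|+g_i(T)+t-T\big).$$

*Proof.* We have $\phi(x)\le-\kappa_0+Lx\le-\kappa_0/2+L^2x^2/(2\kappa_0)$. Also, $\frac{d}{dt}\ln(1+e^{z_i})=x_i\dot z_i\le\alpha-W_{ii}g_ix_i^2$. With $M=L^2/(2\kappa_0W_{ii})$, it follows that
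$$\tfrac{d}{dt}\big(g_i+M\ln(1+e^{z_i})\big)\le M\alpha-\tfrac12\kappa_0g_i .$$
Integration gives the required bound for $g_i(t)$ and for $\int_T^tg_i$. The claim follows from $|\dot z_i|\le\sigma+g_i$ and $|\dot u_i|\le\max|\phi|$. ∎

## IV. Main Results

### A. Convergence on every network

Under Eq. (4), any push that a community receives toward action 1 is recorded in the gains of the communities it plays against. This leads to the following guarantee.

**Theorem 1.** *If $\phi$ satisfies Eq. (4), then $(\boldsymbol G^{(1)},\phi)$ solves Problem 1. Moreover, $\sup_{i,t}g_i(t)$ has a bound that depends only on $\alpha$, $\beta$, $\phi$, $\min_iW_{ii}$, $\max_ix_i(0)$, $\min_ig_i(0)$, and $\max_ig_i(0)$.*

*Proof.* Let $J_i(t)=\int_0^tg_iy_i$ and $\gamma=\sigma/k$. By Eq. (4), $\sigma(y_i-x^*)\le\gamma\sum_jW_{ij}\dot u_j$. Hence, for every $i$ with $x_i(0)>0$,
$$z_i(t)+J_i(t)\le z_i(0)+\gamma\sum_jW_{ij}\big(u_j(t)-u_j(0)\big).\tag{5}$$
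Since $\phi(x)\le-\kappa_0+Lx$ and $y_i\ge W_{ii}x_i$, we also have
$$\dot g_i\le-\kappa_0g_i+(L/W_{ii})\dot J_i.\tag{6}$$

*Step 1: the gains are bounded.* Let $\xi\in(0,x^*]$ be the smallest zero of $\phi$. Fix a finite horizon, and let $\Gamma=g_i(s)$ be the largest value taken by any gain up to that horizon. If $s=0$, then $\Gamma=\max_jg_j(0)$. Otherwise $\dot g_i(s)\ge0$, so $x_i(s)\ge\xi$. Eq. (6) gives $\Gamma\le g_i(0)+(L/W_{ii})J_i(s)$, and then Eq. (5) gives
$$\Gamma\le g_i(0)+\frac L{W_{ii}}\Big(z_i(0)-\operatorname{logit}\xi+\gamma\ln\frac{\Gamma}{\min_jg_j(0)}\Big).$$
The right-hand side is logarithmic in $\Gamma$. This bounds $\Gamma$ in terms of the stated quantities, independently of the horizon.

*Step 2: convergence.* Suppose that $x_i\not\to0$, so that $z_i(t_n)$ is bounded below along some sequence $t_n\to\infty$. By Step 1, all $u_j$ are bounded above. Eq. (5) at the times $t_n$ then shows that $J_i(\infty)<\infty$ and, since $W_{ii}>0$, that $u_i(t_n)$ is bounded below. However, Eq. (6) and dominated convergence give
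$$g_i(t)\le e^{-\kappa_0t}g_i(0)+\frac L{W_{ii}}\int_0^te^{-\kappa_0(t-s)}\dot J_i(s)\,ds\to0,$$
a contradiction. Thus $x\to0$, and $g\to0$ because $\phi(0)<0$. ∎

### B. A matching lower bound

When the line in Eq. (4) does not exist, a community can oscillate with mean $x^*$ while its gain decays. We construct a network that sustains such an oscillation.

**Theorem 2.** *Suppose that $\phi(0)<0$ and that Eq. (4) fails. For every $\varepsilon\in(0,1)$ and every sufficiently large $N$, there is a network with $|NW_{ij}-1|\le\varepsilon$ for all $i,j$ that has the following property. For every $\boldsymbol G\in\mathbb R^{2\times2}$, Eq. (2) has an admissible initial condition from which $g(t)\to0$ and $x(t)$ approaches a periodic orbit contained in $(0,1)^N$.*

*Proof.* We first choose a waveform, then a network that carries it, and finally the initial gains.

*Step 1: the waveform.* Let $\psi$ be the largest convex minorant of $\phi$. If $\psi(x^*)\ge0$, a supporting line at $x^*$ gives $\phi(x)\ge k(x-x^*)$, with $k>0$ because $\phi(0)<0$. Hence $\psi(x^*)<0$. Now, $\psi(x^*)$ is the least average of $\phi$ over distributions with mean $x^*$ supported on at most two points. Contracting a minimizer slightly toward $x^*$, we obtain a $2\pi$-periodic step function $X_*$ with values in $(0,1)$ such that $\langle X_*\rangle=x^*$ and $\langle\phi(X_*)\rangle<0$.

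For a real $2\pi$-periodic $P\in L^2$, let $\mu(P)$ be the unique number with $\langle S(P+\mu(P))\rangle=x^*$, and put $X[P]=S(P+\mu(P))$. Since $S$ is strictly increasing and Lipschitz, $\mu(P)$ and $X[P]\in L^2$ depend continuously on $P$. Adding a constant to $P$ does not change $X[P]$, and $X[\operatorname{logit}X_*]=X_*$. By density, there is a zero-mean trigonometric polynomial $P$, of degree at most some $q\ge1$, with $\langle\phi(X[P])\rangle<0$.

On the space of zero-mean trigonometric polynomials of degree at most $q$, the Fourier coefficients of $X[P]$ are real-analytic in $P$, by the implicit function theorem. The derivative of $X[\cdot]$ at $0$ is multiplication by $x^*(1-x^*)$. Hence none of the coefficients with $1\le|\nu|\le q$ vanishes identically. After a small perturbation of $P$, all of them are nonzero.

Consider the space of real $L^2$ functions whose Fourier coefficients vanish for $|\nu|\le q$. By continuity, it contains a closed ball $\mathcal B$ of positive radius, centered at $0$, such that for some $\theta>0$ and all $\zeta\in\mathcal B$, the function $X=X[P+\zeta]$ satisfies
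$$\langle\phi(X)\rangle<0,\qquad|\hat X_\nu|\ge\theta\quad(1\le|\nu|\le q).\tag{7}$$

*Step 2: the network.* Fix $\omega>0$ with $\omega\sum_\nu|\nu\hat P_\nu|\le\varepsilon\sigma\theta$, and let $N>2q$. Given $\zeta\in\mathcal B$, put $X=X[P+\zeta]$ and define an $N$-periodic sequence by
$$R_0=1,\qquad R_\nu=\frac{\mathrm i\omega\nu\hat P_\nu}{\sigma\hat X_\nu}\ \ (1\le|\nu|\le q),\qquad R_\nu=0\ \ (q<\nu<N-q).$$
For $j\in\mathbb Z_N$, let $K_j=\frac1N\sum_{|\nu|\le q}R_\nu e^{-2\pi\mathrm ij\nu/N}$. These numbers are real and satisfy
$$\sum_jK_j=1,\qquad|NK_j-1|\le\varepsilon,\qquad\sum_jK_je^{2\pi\mathrm ij\nu/N}=R_\nu\quad(\nu\in\mathbb Z).$$

Let $\Phi(\zeta)$ be the real function whose Fourier coefficients are $\sigma R_\nu\hat X_\nu/(\mathrm i\omega\nu)$ for $|\nu|>q$, and zero otherwise. Only modes with $|\nu|\ge N-q$ occur. Since $|R_\nu|\le1$ and $\|X\|\le1$,
$$\|\Phi(\zeta)\|\le\frac{\sigma}{\omega(N-q)},\qquad\Big\|\frac{d}{d\tau}\Phi(\zeta)\Big\|\le\frac\sigma\omega .$$
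For large $N$, the continuous map $\Phi$ therefore sends $\mathcal B$ into a compact subset of $\mathcal B$. By Schauder's theorem, it has a fixed point $\zeta$.

Put $Z=P+\zeta+\mu(P+\zeta)$, so that $X=S(Z)$. Then
$$\omega Z'(\tau)=\sigma\Big(\sum_jK_jX(\tau+2\pi j/N)-x^*\Big).\tag{8}$$
Indeed, the Fourier coefficients agree for $\nu=0$ because $\langle X\rangle=x^*$, for $1\le|\nu|\le q$ by the definition of $R_\nu$, and for $|\nu|>q$ because $\zeta=\Phi(\zeta)$. Since $Z'\in L^2$, the function $Z$ is continuous, and Eq. (8) makes it $C^1$.

Set $W_{n,n+j}=K_j$, with indices modulo $N$. By Eq. (8), $x_n(t)=X(\omega t+2\pi n/N)$ is a periodic solution of Eq. (1) in $(0,1)^N$.

*Step 3: positive gains.* With $g=0$, this solution solves Eq. (2) for every $\boldsymbol G$. Regard Eq. (2) as a $C^1$ system on $(0,1)^N\times\mathbb R^N$, and let $F$ be its time-$2\pi/\omega$ map. Let $\Pi$ be the projection on the $g$ coordinates. At the fixed point $(x(0),0)$ of $F$,
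$$\Pi\,DF=\rho\,\Pi,\qquad\rho=e^{2\pi\langle\phi(X)\rangle/\omega}<1,$$
by Eq. (7). Thus $\Pi$ annihilates the generalized eigenspaces of $DF$ for all eigenvalues other than $\rho$. Let $E^s$ be the sum of the generalized eigenspaces for eigenvalues of modulus less than one. It follows that $\Pi E^s=\mathbb R^N$.

The strong stable manifold theorem [10] states that, through any fixed point of a $C^1$ local diffeomorphism, hyperbolic or not, there passes a $C^1$ disc tangent to $E^s$ whose points converge to the fixed point under iteration. Take a curve in this disc that leaves the fixed point with a velocity whose $g$ component is $(1,\dots,1)$. This curve contains points with all gains positive, and any such point proves the claim. ∎

**Corollary 1.** *The following are equivalent: i) $(\boldsymbol G,\phi)$ solves Problem 1 for some $\boldsymbol G$; ii) $(\boldsymbol G^{(1)},\phi)$ solves Problem 1; iii) $\phi$ satisfies Eq. (4). They imply*
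$$0<-\phi(0)\le\frac\beta\alpha\,\phi(1),\tag{9}$$
*and for concave $\phi$ they are equivalent to Eq. (9).*

*Proof.* The initial condition $x(0)=0$ shows that i) forces $\phi(0)<0$. Theorems 1 and 2 then give the equivalence. Evaluating Eq. (4) at $0$ and $1$ gives Eq. (9). Conversely, a concave $\phi$ lies above its chord, which under Eq. (9) is increasing and nonnegative at $x^*$. ∎

Eq. (9) limits how fast incentives may be withdrawn, relative to how fast they are built up. By Proposition 1, a single population has no such limit. Corollary 1 also shows that the functions $k(x-x^*)$, $k>0$, are exactly the pointwise minimal adaptation functions that solve Problem 1.

### C. Failure on an open set

Theorem 2 does not show that the failing trajectories have positive measure, so it does not settle Problem 2. For that problem, we consider cycles with
$$y_i=v\,x_{i-1}+w\,x_i+r\,x_{i+1},\qquad i\in\mathbb Z_N,\tag{10}$$
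where $v,w,r>0$ and $v+w+r=1$. When $\phi(0)<0<\phi(1)$, let $p=\kappa_0/(\kappa_0+\kappa_1)$ be the zero of the chord of $\phi$. For the linear law, $p=h$.

**Theorem 3.** *Let $\phi(0)<0<\phi(1)$, and suppose that*
$$w>x^*,\qquad vp>x^*,\qquad r(w-x^*)(v-x^*)(1-p)>x^*(r-x^*).\tag{11}$$
*For every sufficiently large $N$, the cycle in Eq. (10), controlled by $(\boldsymbol G^{(1)},\phi)$, has a nonempty open set of initial conditions in $(0,1)^N\times(0,\infty)^N$ from which no $x_i(t)$ converges and every $g_i(t)$ is unbounded.*

The first inequality lets a community sustain action 1 until its gain has recovered. The second lets it convert its successor in the meantime. The third prevents the successor from converting it back.

*Proof.* Put $\lambda=v/(v-x^*)$ and $Q=1/(1-p)=1+\kappa_0/\kappa_1$. Eq. (11) gives
$$1<\lambda<Q,\qquad r(w-x^*)>(r-x^*)^+Q(\lambda-1).\tag{12}$$
Constants in $O(\cdot)$ depend only on $\alpha,\beta,\phi,v,w,r$. We fix a sufficiently small $\varepsilon>0$, then any $N\ge3$ with
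$$(\lambda-\sqrt\varepsilon)^{N-2}\ge2Q/\varepsilon,\tag{13}$$
and then a sufficiently large $T$. For $t\ge T$, both $\ln t$ and quantities that depend only on $\varepsilon$ and the parameters can thus be absorbed in $O(\varepsilon)t$.

Let $\ell=\operatorname{logit}(1-\varepsilon)$. Call a community *low* if $z_i<-\ell$, that is, $x_i<\varepsilon$, and *high* if $z_i>\ell$. In these two cases, $\dot u_i=-\kappa_0+O(\varepsilon)$ and $\dot u_i=\kappa_1+O(\varepsilon)$, respectively. A low community *ignites* when $z_i$ reaches $-\ell$.

Since the system is autonomous, we may start it at time $T$. The open set consists of the states whose coordinates differ by less than $1$ from
$$z_0=\ell+1,\qquad z_i=-\beta T\ \ (1\le i\le N-2),\qquad z_{N-1}=-3\alpha QT,\qquad u_i=-\kappa_0T\ \ (\text{all }i).$$
By Lemma 1,
$$|z_i(t)|+|u_i(t)|+g_i(t)=O(t)\qquad(t\ge T).\tag{14}$$

Set $f_0=T$. Community indices are read modulo $N$. We prove the following statement by induction on $n$; it is trivial for $n=0$.

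> $(H_n)$ There are exactly $n$ ignitions in $(T,f_n]$, at times $f_1<\dots<f_n$. For $1\le m\le n$, the $m$th is that of community $m$, and $|f_m/f_{m-1}-\lambda|\le\sqrt\varepsilon$.

*Step 1: the shape of a pulse.* Assume $(H_n)$, and put $D=\kappa_0^{-1}\ln(1/\varepsilon)$. We claim the following.

- $(\mathrm a_m)$, for $0\le m\le n$. There is a time $e_m=(Q+O(\varepsilon))f_m$ such that community $m$ is never low on $[f_m,e_m]$, is high on $[(1+\varepsilon)f_m,e_m)$, and satisfies $z_m(e_m)=\ell$ and
$$g_m(e_m)\ge\big(\kappa_0\sigma(w-x^*)-O(\varepsilon)\big)f_m .$$
- $(\mathrm b_m)$, for $0\le m<n$. With $\bar e_m=e_m+D$, the function $z_m$ decreases on $[e_m,\bar e_m]$, and
$$z_m(\bar e_m)\le-\big(\sigma r(w-x^*)-O(\varepsilon)\big)f_m .$$

We prove these in the order $(\mathrm a_0),(\mathrm a_1),(\mathrm b_0),(\mathrm a_2),(\mathrm b_1),\dots$. Claims about other pulses are used only to decide which communities are low or high, so the constants do not depend on $m$.

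To prove $(\mathrm a_m)$, we first locate $u_m(f_m)$. If $m<N$, community $m$ is low on $[T,f_m)$. If $m\ge N$, it is low on $[\bar e_{m-N},f_m)$, and $\bar e_{m-N}\le2Qf_{m-N}\le\varepsilon f_m$ by Eq. (13). The initial condition in the first case, and Eq. (14) at time $\varepsilon f_m$ in the second, give
$$u_m(f_m)=-(\kappa_0+O(\varepsilon))f_m .$$
In particular, $g_m\le\varepsilon$ on $[f_m,(1+\varepsilon)f_m]$. If $m\ge1$, the predecessor is high on this interval, by $(\mathrm a_{m-1})$ and $1<\lambda<Q$. Hence $\dot z_m\ge\sigma(v-x^*)-O(\varepsilon)$, and community $m$ is high at the end of the interval. If $m=0$, it starts high and remains high on the interval, because $w>x^*$.

Let $e_m$ be the first time after $(1+\varepsilon)f_m$ at which $z_m=\ell$. From $(1+\varepsilon)f_m$ up to $e_m$,
$$u_m(t)=\kappa_1(t-Qf_m)+O(\varepsilon)t,\qquad\dot z_m\ge\sigma(w-x^*)-O(\varepsilon)-g_m.\tag{15}$$
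The bound on $g_m$ in Eq. (14) gives $u_m(t)\le\varepsilon t$, so $e_m\le(Q+O(\varepsilon))f_m$. At $e_m$ we have $\dot z_m\le0$, so $g_m(e_m)\ge\sigma(w-x^*)/2$, and therefore $e_m\ge(Q-O(\varepsilon))f_m$. Finally, $z_m$ has a net decrease over $[(1+\varepsilon)f_m,e_m]$, so integrating Eq. (15) gives
$$\big(\sigma(w-x^*)(Q-1)-O(\varepsilon)\big)f_m\le\int_{(1+\varepsilon)f_m}^{e_m}g_m\le\frac{g_m(e_m)}{\kappa_1-O(\varepsilon)} .$$
Since $\kappa_1(Q-1)=\kappa_0$, this proves $(\mathrm a_m)$.

To prove $(\mathrm b_m)$, note that the successor is high on $[e_m,\bar e_m]$, by $(\mathrm a_{m+1})$ and $1<\lambda<Q$. On this interval,
$$\dot z_m\le\alpha-r(1-\varepsilon)g_m,\qquad g_m\ge e^{-D\max|\phi|}g_m(e_m).$$
For large $T$, this forces $\dot z_m<-2\ell/\varepsilon$, so community $m$ is low on $[e_m+\varepsilon,\bar e_m]$. Consequently,
$$\int_{e_m}^{\bar e_m}g_m\ge(1-O(\varepsilon))\,g_m(e_m)\int_0^De^{-(\kappa_0+O(\varepsilon))s}ds\ge(1-O(\varepsilon))\frac{g_m(e_m)}{\kappa_0}.$$
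Integrating the bound on $\dot z_m$ and using $(\mathrm a_m)$ proves $(\mathrm b_m)$.

*Step 2: no community ignites out of turn.* Let $t^*$ be the first ignition time in $(f_n,(\lambda+\sqrt\varepsilon)f_n]$, or the right endpoint if there is none. Then $t^*<e_n$, so community $n$ does not ignite at $t^*$.

Label the communities by $m\in\{n+1-N,\dots,n\}$. Put $\bar e_n=e_n+D$, and put $\bar e_m=T$ for $m<0$. The times $\bar e_m$ are nondecreasing in $m$. By Step 1 and $(H_n)$,
$$\text{community }m\text{ is low on }[\bar e_m,t^*),\tag{16}$$
where the interval may be empty.

Let $n+2-N\le m\le n-1$. If $t^*\le\bar e_m$, Step 1 excludes an ignition of community $m$ at $t^*$. Otherwise, on $[\bar e_m,t^*)$, Eq. (16) gives $y_m\le r+\varepsilon$ before $\bar e_{m+1}$ and $y_m\le\varepsilon<x^*$ afterwards. Hence
$$z_m(t^*)\le z_m(\bar e_m)+\sigma(r+\varepsilon-x^*)^+(\bar e_{m+1}-\bar e_m).$$
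We bound the right-hand side in three cases.

- For $m\le-2$, it equals $z_m(T)$.
- For $m=-1$, it is at most $-3\alpha QT+1+2\alpha QT$.
- For $m\ge0$, it is at most $-\sigma\big(r(w-x^*)-(r-x^*)^+Q(\lambda-1)-O(\sqrt\varepsilon)\big)f_m$.

Each bound is less than $-\ell$, the last by Eq. (12). Thus only community $n+1$ can ignite at $t^*$.

*Step 3: the next community ignites on time.* Let $i=n+1$ and $s=\max\{T,\varepsilon f_n\}$. By Eqs. (13) and (16), communities $i$ and $i+1$ are low on $[s,t^*)$. By Step 1, community $n$ is low on $[s,f_n)$ and high on $[(1+\varepsilon)f_n,t^*]$. Moreover,
$$z_i(s)=-\beta s+O(\varepsilon)f_n,\qquad g_i(s)=O(\varepsilon)f_n.$$
If $s=\varepsilon f_n$, these estimates follow from Eq. (14). Otherwise, Eq. (13) forces $n\le N-3$, and they follow from the initial condition.

Since $g_i$ decays at rate $\kappa_0+O(\varepsilon)$ on $[s,t^*)$, we have $\int_s^{t^*}g_i=O(\varepsilon)f_n$. Integrating Eq. (3) now yields
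$$z_i(t^*)=-\beta t^*+\sigma v(t^*-f_n)+O(\varepsilon)f_n=\sigma(v-x^*)(t^*-\lambda f_n)+O(\varepsilon)f_n .$$
As $z_i(t^*)\le-\ell$, this excludes $t^*=(\lambda+\sqrt\varepsilon)f_n$. So $t^*$ is an ignition time, and by Step 2 only community $i$ ignites. Then $z_i(t^*)=-\ell$ gives $t^*=(\lambda+O(\varepsilon))f_n$. This proves $(H_{n+1})$ with $f_{n+1}=t^*$.

It follows that $f_m\to\infty$ and that $(\mathrm a_m)$ and $(\mathrm b_m)$ hold for all $m$. Every community is therefore high and low at arbitrarily late times, and $g_m(e_m)\to\infty$. ∎

**Corollary 2.** *Let $\phi(0)<0<\phi(1)$. The controller $(\boldsymbol G^{(1)},\phi)$ does not solve Problem 2 in either of the following cases:*

1. *$p>x^*/(1-x^*)$;*
2. *$x^*<\min\{p/3,(1-p)/12\}$.*

*In case 2, it fails on an open set on every sufficiently long undirected cycle with $v=w=r=1/3$.*

*Proof.* In case 1, Eq. (11) holds with $r=\delta$, $w=x^*+\delta$, and $v=1-x^*-2\delta$, for small $\delta>0$. In case 2, the first two inequalities in Eq. (11) follow from $x^*<p/3$. The third reduces to $1-p>x^*(9+3(1-p))$, which follows from $x^*<(1-p)/12$. ∎

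The linear law with $k>0$ and $0<h<1$ thus solves Problem 1 exactly when $h\le x^*$. Relaxing to Problem 2 can enlarge this range by at most a factor $1/(1-x^*)$. Case 2 shows that every fixed $\phi$ with $\phi(0)<0<\phi(1)$, used with $\boldsymbol G^{(1)}$, fails on an open set for some coordination game on an undirected network. Some prior knowledge of the game is therefore unavoidable for this controller.

**Example 1 (Saturation).** Let $\alpha=19$ and $\beta=1$, so that $x^*=1/20$. With $\boldsymbol G^{(1)}$, compare
$$\phi_{\rm lin}(x)=25x-1,\qquad\phi_{\rm sat}(x)=\frac{25x-1}{25x+3}.$$
These functions have the same sign everywhere, and both succeed on a single population by Proposition 1. By Theorem 1, $\phi_{\rm lin}$ succeeds on every network. For $\phi_{\rm sat}$ we have $p=7/25$, so case 2 of Corollary 2 applies. On long undirected cycles with equal weights, it produces unbounded gains from an open set of initial conditions.

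## V. Conclusion

We characterized the adaptation functions for which local, vanishing gains select the desired equilibrium of a coordination game on every network with positive self-interaction, from every admissible initial condition. They are those that are negative at $0$ and dominate a linear law of [3] with $h=x^*$. No other control matrix enlarges this class. We also constructed cycles on which the controller fails from an open set of initial conditions.

Two questions remain open. First, we have not found the exact threshold for Problem 2. For concave $\phi$ with $\phi(0)<0<\phi(1)$ and the matrix $\boldsymbol G^{(1)}$, we proved success for $p\le x^*$ and failure for $p>x^*/(1-x^*)$, a range that is nonempty only when $x^*<1/2$. Second, the networks of Theorem 2 are directed. Example 1 shows that sign conditions are insufficient on undirected networks as well, but we do not know whether Eq. (4) is necessary for that class.
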